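\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Long Optimal-Access MSR Codes with Polynomial Sub-Packetization for Any Fixed Numbers of Failed and Helper Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear optimal-access MSR codes of length $n$ and dimension $k$ that repair any $h$ nodes from any $d$ helpers, with repair matrices independent of the remaining helpers. We prove that such codes exist for all $k<d\le n-h$ with sub-packetization at most $(8n/m)^{13m}$, where $m=d+h$. For fixed $k,d,h$ this is polynomial in $n$, whereas the published constructions are exponential in $n$. For fixed $k,d,h$ with $k\ge 2h+1$, we also prove the lower bound $\Omega(n)$, and $\Omega(n^2)$ if $d\ge4h$. The bounds of Balaji, Vajha and Kumar and of Wang, Zhang and Hu are constant in this regime. For $(k,d,h)=(3,4,1)$ the optimal sub-packetization is $\Theta(n^2)$. The construction uses the rank functions of Reed--Muller codes.
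\end{abstract}

\section{Introduction}
A distributed storage system has to rebuild failed nodes from the surviving ones. Minimum Storage Regenerating (MSR) codes do this with the least network traffic possible for an MDS code. Optimal-access MSR codes also read the least possible amount of data from disk. The price is that every node is split into many symbols, and this paper asks how many are needed when the code is long.

\subsection{Single-Node Repair}
Let $\C$ be a linear $(n,k,\ell)$ MDS array code over a finite field. Node $i\in[n]$ stores $C_i=(c_{i,1},\dots,c_{i,\ell})$, and $\ell$ is the \emph{sub-packetization}. Dimakis et al.~\cite{Dimakis} showed that repairing one node from $d$ helpers requires at least $d\ell/s$ symbols, where $s=d-k+1$.

Extending work of Tamo et al.~\cite{Tamo}, Balaji et al.~\cite{Balaji} proved that optimal access forces
\[
\ell\ge\min\{s^{k-1},\,s^{\lceil (n-1)/s\rceil}\},
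\]
provided that what a helper reads does not depend on the other helpers. Codes with $\ell=s^{\lceil n/s\rceil}$ exist for all $d$~\cite{Rawat,LWHY}. This essentially settles the problem for $n\le s(k-1)$. For longer codes the lower bound stops growing, while the constructions continue to grow exponentially.

Without optimal access, $\ell$ need not grow with $n$. Product-matrix codes~\cite{RSK} have $\ell=s$ whenever $d\ge 2k-2$, and Duursma and Wang~\cite{DW} generalized them using multilinear algebra.

\subsection{Multiple-Node Repair}
In the centralized model, one data center rebuilds $h$ failed nodes from $d$ helpers. Throughout the paper,
\[
h,k\ge1,\qquad k<d\le n-h,\qquad \delta=d-k+h,\qquad m=d+h .
\]
The cut-set bound~\cite{Cadambe} corresponds to $\beta=h\ell/\delta$ symbols per helper.

\begin{definition}\label{def:code}
A linear $(n,k,\ell)$ MDS array code is an \emph{$(h,d)$ optimal-access code} if, for every $h$-set $\cF\subseteq[n]$, there are sets $A_{j\to\cF}\subseteq[\ell]$ of size $\beta$, for $j\notin\cF$, with the following property. For every $d$-set $\cR\subseteq[n]\setminus\cF$, the nodes $C_i$, $i\in\cF$, are linear functions of the symbols $c_{j,a}$ with $j\in\cR$ and $a\in A_{j\to\cF}$.

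We write $\ell^*=\ell^*(n,k,d,h)$ for the least sub-packetization of such a code over any finite field.
\end{definition}

In the terminology of~\cite{Balaji,WZH}, these are the optimal-access centralized MSR codes whose repair matrices are independent of the choice of the remaining helpers. Wang, Zhang and Hu~\cite[Theorem 3]{WZH} extended the single-node bound to
\begin{equation}\label{eq:WZH}
\ell^*\ge\min\left\{(\delta/h)^{\lfloor (k-1)/h\rfloor},\ (\delta/h)^{\lceil\lfloor (n-1)/h\rfloor h/\delta\rceil}\right\},
\end{equation}
and refined it using generating functions. The refined bounds also contain a term that does not depend on $n$.

On the constructive side, Ye and Barg~\cite{YB} obtained $\ell=\mathrm{lcm}(d-k+1,\dots,\delta)^n$, and Li et al.~\cite{LGWZ} obtained $(\delta/h)^n$ when $h\mid\delta$. See~\cite{ZXL} for cooperative repair. Small sub-packetization is known for functional repair from chosen helpers~\cite{GH}, where the lost symbols need not be restored. For exact repair with fixed $h<k<d$, however, the published bounds known to us leave $\ell^*$ anywhere between a constant and $\exp(\Theta(n))$.

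\subsection{Main Results}
Our first theorem gives polynomial sub-packetization for all fixed $d$ and $h$.

\begin{theorem}\label{thm:main}
For all $h,k\ge1$ and $k<d\le n-h$,
\[
\ell^*(n,k,d,h)\le\min\left\{h^2\delta\,(4n)^{d+3h+1},\ (8n/m)^{13m}\right\}.
\]
\end{theorem}

Call a code \emph{pairwise independent} if $|A_{j\to\cF}\cap A_{j\to\cF'}|=(h/\delta)^2\ell$ for all disjoint $\cF,\cF'$ and all $j\notin\cF\cup\cF'$. This is the equality case, for two failure sets, of the intersection inequality behind~\eqref{eq:WZH}.

\begin{theorem}\label{thm:single}
Let $h=1$, and let $s=d-k+1$ be a prime power. Suppose that $\F_s^M$ contains $n$ vectors, any $d+1$ of which are linearly independent. Then there is a pairwise independent $(1,d)$ optimal-access code with $\ell=s^M$. In particular, for $d=k+1$ there is one with $\ell\le 2(2n)^{\lceil d/2\rceil}$.
\end{theorem}

In the other direction, the sub-packetization must keep growing with $n$.

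\begin{theorem}\label{thm:lower}
Let $k\ge2h+1$, $n\ge d+h+1$ and $N=\lfloor (n-1)/h\rfloor$. Then $\ell^*>N/2$. If also $d\ge4h$, then $\ell^*\ge cN^2$, where $c>0$ depends only on $h$ and $\delta$.
\end{theorem}

\begin{theorem}\label{thm:rao}
Let $k\ge2h+1$ and $N=\lfloor (n-1)/h\rfloor$. If $n$ is sufficiently large in terms of $k,d,h$, then every pairwise independent $(h,d)$ optimal-access code satisfies
\[
\ell\ge\binom{\lfloor N/2\rfloor}{\lfloor d/(2h)\rfloor}.
\]
\end{theorem}

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item For fixed $k,d,h$ with $k\ge2h+1$, we have $\ell^*=n^{\Theta(1)}$.
\item $\ell^*(n,3,4,1)=\Theta(n^2)$.
\item For fixed odd $k\ge3$ and $d=k+1$, the least sub-packetization of a pairwise independent $(1,d)$ optimal-access code is $\Theta(n^{d/2})$.
\item Fix $h$ and $A\ge1$. If $k>h$, $d\le Ak$ and $k\delta\le n\le k\delta^A$, then $\log\ell^*=\Theta(k\log\delta)$. In this range the first term of~\eqref{eq:WZH} is tight up to a constant factor in the exponent.
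\end{enumerate}
\end{corollary}
\begin{proof}
Items 1)--3) follow by comparing the four theorems. In 4), the condition $n\ge k\delta$ makes the first term of~\eqref{eq:WZH} the smaller one. Its logarithm is $\Omega(k\log\delta)$, since $\lfloor(k-1)/h\rfloor\ge k/(2h)$ and $\delta\ge h+1$. Theorem~\ref{thm:main} gives the upper bound, since $m\le(A+1)k$ and $n/m\le\delta^A$.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item For $(n,k,d)=(256,3,4)$, Theorem~\ref{thm:single} gives $\ell=2^{17}$, compared with $s^{\lceil n/s\rceil}=2^{128}$. The gain is confined to low rates, since~\eqref{eq:WZH} is exponential in $n$ for fixed $n-k$.
\item The access sets are explicit. The coding coefficients come from a non-vanishing argument over a field of size $n^{O(m)}$. In Theorem~\ref{thm:main} the field has characteristic $2$. Writing each symbol in bits therefore gives binary codes, at the cost of a factor $O(m\log n)$ in $\ell$.
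\end{enumerate}
\end{remark}

The codes of~\cite{YB} index symbols by the points of an $n$-dimensional grid, with one coordinate for each node. A repair involves only $m$ nodes, so it is natural to replace the coordinates by $m$-wise independent linear forms, as in derandomization~\cite{ABI}. The difficulty is that parity checks then cannot link points which differ in a single coordinate. We use Reed--Muller codes instead. Their rank functions are invariant under linear changes of coordinates, and for monotone weights they behave like a grid in every coordinate system at once.

\subsection{Outline of This Paper}
Section~\ref{sec:setting} reduces the existence of codes to a set of rank inequalities. Section~\ref{sec:RM} verifies them for Reed--Muller codes and proves Theorem~\ref{thm:single}. Section~\ref{sec:multi} adjusts the accessed fraction to exactly $h/\delta$ and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:rao}. Section~\ref{sec:conclusion} concludes.

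\section{Linear Algebraic Settings for Optimal-Access Repair}\label{sec:setting}
Let $X$ be a finite set. For a function $v:X\to\mathbb R$ and $Y\subseteq X$, write $v(Y)=\sum_{x\in Y}v(x)$. A \emph{cut function} over $\F_q$ is a set function
\begin{equation}\label{eq:cut}
\Delta(Y)=\rho(Y)-z(Y),\qquad \rho(Y)=\dim\sum_{x\in Y}U_x,
\end{equation}
where the $U_x$ are subspaces of a finite-dimensional $\F_q$-space, $z$ is integer-valued, and $\Delta(X)=0$. Taking direct sums shows that a sum of cut functions is a cut function. A cut function extends to any larger ground set by putting $U_x=0$ and $z(x)=0$ at the new points. We write $v\le\Delta$ if $v(Y)\le\Delta(Y)$ for all $Y\subseteq X$.

\begin{definition}\label{def:system}
Fix $n,d,h$. An \emph{access system} of size $\ell$ and density $b\in(0,1)$ consists of a finite set $X$, subsets $B_1,\dots,B_n$, a cut function $\Delta$, and weights $w_0,\dots,w_n:X\to\mathbb Z_{\ge0}$, each of total $\ell$. Put
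\[
B_\cF=\bigcup_{i\in\cF}B_i,\qquad v_\cR=\sum_{j\in\cR}(w_j-w_0),\qquad g_\cF=h\left(\frac{\one_{B_\cF}}{b}-1\right)w_0 .
\]
The following must hold for all $\cF,\cR\subseteq[n]$ with $|\cF|=h$ and $|\cR|\le d$.
\begin{itemize}
\item[(S1)] Each $w_j$, $j\in[n]$, is supported on $B_j$. Moreover, $w_j(B_\cF)=b\ell$ for $j=0$ and for $j\in[n]\setminus\cF$.
\item[(S2)] $\Delta(B_\cF)\le h(1-b)\ell$.
\item[(S3)] $v_\cR\le\Delta$.
\item[(S4)] $v_\cR+g_\cF\le\Delta$ if $\cR\cap\cF=\emptyset$.
\end{itemize}
\end{definition}

Node $j$ will store $w_j(x)$ symbols located at $x$, and the symbols located in $B_\cF$ will be read to repair $\cF$. We use Rado's theorem~\cite{Rado} in the following form. If $w:X\to\mathbb Z_{\ge0}$ satisfies $w(Y)\le\rho(Y)$ for all $Y$, then one can choose $w(x)$ vectors from each $U_x$ so that all chosen vectors are linearly independent.

\begin{lemma}\label{lem:code}
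An access system over $\F_q$ of size $\ell$ and density $b=h/\delta$ yields an $(h,d)$ optimal-access $(n,k,\ell)$ code over every finite extension of $\F_q$ with more than $\binom nk+\binom nh\binom{n-h}{d}$ elements.
\end{lemma}
\begin{proof}
Extend scalars to the given field. Adding new independent dimensions to each $U_x$, and increasing $z(x)$ by the same amount, does not change $\Delta$. So we may assume that $w_*=z-kw_0$ is nonnegative. For each $j\in[n]\cup\{*\}$ and $x\in X$, we choose $w_j(x)$ vectors in $U_x$, said to have \emph{label} $j$ and \emph{location} $x$. We want the following families to be linearly independent:
\begin{enumerate}
\item for each $k$-set $I\subseteq[n]$, the vectors with label in $I\cup\{*\}$;
\item for each $h$-set $\cF$ and each $d$-set $\cR$ disjoint from it, the vectors with label in $\cR\cup\{*\}$ and location in $B_\cF$.
\end{enumerate}
The first family has weight $z+v_I$. Since $h(1/b-1)=d-k$, the second has weight $z+v_\cR+g_\cF$ on $B_\cF$ and zero elsewhere. By (S3), (S4) and Rado's theorem, each family can be made independent on its own.

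We now argue as in network coding~\cite{KM}. Regard the coordinates of each vector, in a basis of its space $U_x$, as variables. Each family has a maximal minor that is a nonzero polynomial of degree at most one in every variable. The product of these minors has degree less than the field size in every variable. Hence some choice makes all families independent at once.

Let $V=\sum_xU_x$. A message is a linear functional $\phi$ on $V$ that vanishes on the vectors with label $*$. Node $j$ stores the values of $\phi$ on the $\ell$ vectors with label $j$. Each family in 1) has $z(X)=\dim V$ members, so it is a basis of $V$. Thus we have an $(n,k,\ell)$ MDS array code.

Let $A_{j\to\cF}$ index the symbols of node $j$ located in $B_\cF$. By (S1), it has size $b\ell=\beta$. By (S1) and (S2), each family in 2) has
\[
z(B_\cF)+(d-k)b\ell=z(B_\cF)+h(1-b)\ell\ge\rho(B_\cF)
\]
members, so it spans $\sum_{x\in B_\cF}U_x$. This space contains every vector with label in $\cF$. Hence the accessed symbols determine the failed nodes linearly.
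\end{proof}

\section{Access Systems from Reed--Muller Codes}\label{sec:RM}
Let $X=\F_q^M$ and $L=M(q-1)$. For $Y\subseteq X$, let $\rho_t(Y)$ be the dimension of the space of functions on $Y$ given by polynomials of total degree at most $t$. Equivalently, $\rho_t(Y)$ is the rank of the columns indexed by $Y$ in a generator matrix of the Reed--Muller code of order $t$. Define
\begin{equation}\label{eq:RM}
\Delta(Y)=2\sum_{t=0}^{L}\rho_t(Y)-(L+2)|Y| .
\end{equation}
This has the form~\eqref{eq:cut}, and it does not depend on a choice of coordinates.

Fix an enumeration $\F_q=\{\gamma_0,\dots,\gamma_{q-1}\}$. Any basis $\xi_1,\dots,\xi_M$ of the linear forms then identifies $X$ with the grid $\{0,\dots,q-1\}^M$, which we order coordinatewise. The next lemma uses standard monomials, a familiar tool for generalized Hamming weights of Reed--Muller codes (compare~\cite{HP}).

\begin{lemma}\label{lem:compress}
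Fix any basis of the linear forms. For every $Y\subseteq X$ there are a down-set $D$ of the grid and a bijection $\psi:Y\to D$ such that $\psi(x)\le x$ for all $x\in Y$, and
\begin{equation}\label{eq:down}
\Delta(Y)=\Delta(D)=\sum_{\alpha\in D}\sum_{u=1}^M(q-1-2\alpha_u).
\end{equation}
\end{lemma}
\begin{proof}
Fix a graded monomial order. Let $D$ be the set of exponents of those monomials that are not leading monomials of polynomials vanishing on $Y$. It is a down-set, and it lies in the grid because $\xi_u^q-\xi_u$ vanishes on $Y$. The monomials $\xi^\alpha$ with $\alpha\in D$ and $|\alpha|\le t$ form a basis of the functions on $Y$ of degree at most $t$~\cite[Ch.~9, \S3]{CLO}. Therefore $|D|=|Y|$ and
\[
\sum_{t=0}^L\rho_t(Y)=\sum_{\alpha\in D}(L+1-|\alpha|).
\]
This shows that $\Delta(Y)$ equals the sum in~\eqref{eq:down}.

Consider the Newton polynomials $N_\alpha=\prod_u\prod_{t<\alpha_u}(\xi_u-\gamma_t)$ for $\alpha\in D$. Since $D$ is a down-set, they span the same space as the monomials $\xi^\alpha$, $\alpha\in D$. Hence the matrix $(N_\alpha(x))_{\alpha\in D,\,x\in Y}$ is invertible. A nonzero term of its determinant gives a bijection $\psi$ with $N_{\psi(x)}(x)\ne0$, which forces $\psi(x)\le x$.

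If $Y$ is itself a down-set, then $D\subseteq Y$, and so $D=Y$. Thus the formula also gives $\Delta(D)$.
\end{proof}

Taking $D=X$ in~\eqref{eq:down} gives $\Delta(X)=0$, so $\Delta$ is a cut function.

\begin{lemma}\label{lem:RM}
Let $y_1,\dots,y_n$ be linear forms on $\F_q^M$, any $m$ of which are linearly independent. For every integer $1\le\theta<q$, there is an access system over $\F_q$ of size $\ell=\theta q^M$ and density $b=1-(1-\theta/q)^h$.
\end{lemma}
\begin{proof}
Take $\Delta$ from~\eqref{eq:RM}, and set
\[
B_j=\{x:y_j(x)\in\{\gamma_0,\dots,\gamma_{\theta-1}\}\},\qquad w_0\equiv\theta,\qquad w_j=q\,\one_{B_j}.
\]
Property (S1) holds because any $h+1$ forms are independent.

Each of (S2)--(S4) involves a set $J$ of at most $m$ nodes. Extend $(y_j)_{j\in J}$ to a basis, and work in the corresponding grid. Let $D$ be a down-set. An axis-parallel line in direction $u$ meets $D$ in an initial segment, say of length $a$. The terms of~\eqref{eq:down} with this $u$ sum to $a(q-a)\ge0$ along the line.

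The set $B_\cF$ is a down-set. In each of the $h$ directions given by $\cF$, exactly $q^{M-1}(1-\theta/q)^{h-1}$ lines have $a=\theta$. All other axis-parallel lines have $a\in\{0,q\}$. Hence $\Delta(B_\cF)=h\theta q^M(1-\theta/q)^h$, which proves (S2).

The functions $v_\cR$ and $v_\cR+g_\cF$ are nonincreasing on the grid. By Lemma~\ref{lem:compress}, it suffices to check (S3) and (S4) on down-sets. On a line in the direction of the coordinate $y_j$, the sum of $w_j-w_0$ over $D$ is
\[
q\min\{a,\theta\}-\theta a\le a(q-a).
\]
Summing over all such lines and all $j\in J$ gives
\begin{equation}\label{eq:lines}
\sum_{j\in J}(w_j-w_0)(D)\le\Delta(D).
\end{equation}
With $J=\cR$, this proves (S3).

For (S4), take $J=\cR\cup\cF$. By~\eqref{eq:lines}, it remains to prove $g_\cF(D)\le\sum_{i\in\cF}(w_i-w_0)(D)$, that is,
\begin{equation}\label{eq:cheb}
\frac hb\,w_0(D\cap B_\cF)\le\sum_{i\in\cF}w_i(D).
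\end{equation}
Let $x$ be uniform on $X$, and let $\nu$ count the $i\in\cF$ with $x\in B_i$. We claim that $\Pr(x\in D\mid\nu=t)$ is nondecreasing in $t$. Given a uniform point with $\nu=t<h$, pick uniformly one of its $\cF$-coordinates that is at least $\theta$, and resample it uniformly below $\theta$. The result is a smaller point, and it is uniform subject to $\nu=t+1$. This proves the claim.

Chebyshev's sum inequality, applied conditionally on $\nu\ge1$, now gives
\[
\E[\nu\one_D]\ge\E[\nu]\Pr(x\in D\mid\nu\ge1)=\frac{h\theta}{q}\cdot\frac{|D\cap B_\cF|}{bq^M}.
\]
Multiplying by $q^{M+1}$ yields~\eqref{eq:cheb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Apply Lemma~\ref{lem:RM} with $q=s$ and $\theta=1$, and then Lemma~\ref{lem:code}. Any three forms are independent, so $w_j(B_i\cap B_{i'})=\ell/s^2$ for distinct $i,i',j$. Thus the code is pairwise independent.

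For $s=2$, put $t=\lceil d/2\rceil$ and choose $u$ with $n\le2^u<2n$. Regard the vectors $(1,\alpha,\alpha^3,\dots,\alpha^{2t-1})$, $\alpha\in\F_{2^u}$, as elements of $\F_2^{tu+1}$. They are the parity-check columns of an extended BCH code, and any $2t+1$ of them are independent~\cite{ABI}. Hence $\ell=2^{tu+1}\le2(2n)^t$.
\end{proof}

\section{Upper Bounds for Any Number of Failed Nodes}\label{sec:multi}
Lemma~\ref{lem:code} requires density exactly $h/\delta$, which Lemma~\ref{lem:RM} can in general only approximate. We remove the error by taking products with systems of small density.

\subsection{Products of Access Systems}
\begin{lemma}\label{lem:product}
Consider two access systems over $\F_q$, with sizes $\ell',\ell''$ and densities $b',b''$. Put $b=1-(1-b')(1-b'')$. If $Q$ is a positive integer and $Qb'/b$ is an integer, then there is an access system of size $Q\ell'\ell''$ and density $b$. One may always take $Q=b\ell'\ell''$.
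\end{lemma}
\begin{proof}
Mark the data of the two systems by primes. Put $Q'=Qb'/b$ and $Q''=Q-Q'=Q(1-b')b''/b$. On $X=X'\times X''$, define
\begin{gather*}
B_j=(B_j'\times X'')\cup(X'\times B_j''),\\
w_0=Q\,w_0'\otimes w_0'',\qquad w_j=Q'\,w_j'\otimes w_0''+Q''\,w_0'\otimes w_j'',\\
\Delta(Y)=Q'\sum_{x''}w_0''(x'')\,\Delta'(\{x':(x',x'')\in Y\})+Q''\sum_{x'}w_0'(x')\,\Delta''(\{x'':(x',x'')\in Y\}).
\end{gather*}
The complement of $B_\cF$ is the product of the complements of $B'_\cF$ and $B''_\cF$, which gives (S1). Every slice of $B_\cF$ is $B_\cF'$, $B_\cF''$ or a whole factor. Hence
\[
\Delta(B_\cF)\le(Q'+Q'')h(1-b')(1-b'')\ell'\ell'',
\]
which is (S2). Finally,
\begin{align*}
v_\cR&=Q'\,v_\cR'\otimes w_0''+Q''\,w_0'\otimes v_\cR'',\\
g_\cF&=Q'\,g_\cF'\otimes\big((1-\one_{B_\cF''})w_0''\big)+Q''\,w_0'\otimes g_\cF''.
\end{align*}
For $x''\in B''_\cF$, the second identity follows from $Q''(1/b''-1)=Q(1/b-1)$. For $x''\notin B_\cF''$, it follows from $Q'/b'=Q/b$. Now (S3) and (S4) follow by applying (S3) or (S4) of a factor in each slice. The last assertion holds because $b'\ell'$ and $b''\ell''$ are integers.
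\end{proof}

\subsection{Access Systems of Small Density}
Put $a_K=\binom{2n-h}{K}\big/\binom{2n}{K}$.

\begin{lemma}\label{lem:sparse}
Over every finite field, there is an access system
\begin{enumerate}
\item of size $\binom{2n}{K}$ and density $1-a_K$, for each $1\le K\le n$;
\item of size $hv$ and density $u/v$, for all positive integers $u,v$ with $u/v\le h/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ consist of the subsets $T$ of $[2n]$, and let $B_j=\{T:j\in T\}$. In case 1), let $w_0$ be the indicator of the $K$-subsets. In case 2), let $w_0(\{j\})=u$ for $j\in[n]$, let $w_0(\emptyset)=hv-nu$, and let $w_0$ vanish elsewhere. Let $w_j$ be the image of $w_0$ under $T\mapsto T\cup\{j\}$. Then (S1) holds.

For each $T$ with $w_0(T)>0$ and each $j\in[2n]\setminus T$, draw a \emph{$j$-arc} from $T$ to $T\cup\{j\}$. Attach a cut function to this arc as follows. Both ends carry the same space of dimension $w_0(T)+h\ell$, and $z$ equals $w_0(T)$ at the tail and $h\ell$ at the head. Its value on $Y$ is $w_0(T)$ if the arc enters $Y$, is $h\ell$ if the arc leaves $Y$, and is zero otherwise. Let $\Delta$ be the sum over all arcs. No arc leaves $B_\cF$, and the entering arcs contribute $h(1-b)\ell$. This proves (S2).

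Call a flow \emph{admissible} if its value on each arc with tail $T$ lies in $[-h\ell,w_0(T)]$. The net inflow of an admissible flow is $\le\Delta$. Putting $w_0(T)$ on all $j$-arcs with $j\in\cR$ gives net inflow $v_\cR$, which proves (S3). For (S4), it suffices to find an admissible flow with net inflow $g_\cF$ that is nonpositive on all $j$-arcs with $j\notin\cF$.

In case 2), $g_\cF=\sum_{i\in\cF}(\ell\,e_i-w_0)$, where $e_i$ is the indicator of the point $\{i\}\in X$. For each $i\in\cF$ and each $T$, send $w_0(T)$ units along $T\to T\cup\{i\}\to\{i\}$, skipping trivial steps. The second step runs backwards along an arc. This flow has the required properties.

In case 1), call $t=|T\cap\cF|$ the level of a $K$-set $T$. Let $n_t=\binom ht\binom{2n-h}{K-t}$ be the size of level $t$, and put $n_{>t}=\sum_{t'>t}n_{t'}$. Then $g_\cF$ equals $-h$ on level $0$ and $hn_0/n_{>0}$ on the other levels. For $0\le t<\min\{h,K\}$, send
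\[
\Phi_t=hn_0\,n_{>t}/n_{>0}
\]
units from level $t$ to level $t+1$. Divide them equally among the paths
\[
T\to T\cup\{i\}\to(T\cup\{i\})\setminus\{j\},\qquad i\in\cF\setminus T,\quad j\in T\setminus\cF .
\]
By symmetry, the net inflow is $g_\cF$. Each arc used backwards carries at most $\Phi_t\le h\ell$. Each arc used forwards from level $t$ carries $\Phi_t/((h-t)n_t)$, which equals $1$ for $t=0$. Now
\[
\frac{n_{t+1}}{n_t}=(h-t)c_t,\qquad c_t=\frac{K-t}{(t+1)(2n-h-K+t+1)},
\]
and both $c_t$ and $n_{t+1}/n_t$ decrease with $t$. Hence $n_{>t}/((h-t)n_t)=c_t\,n_{>t}/n_{t+1}$ is nonincreasing. So every forward arc carries at most $1$, and the flow is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $p\in(0,1)$ by $(1-p)^h=1-h/\delta$. Since $1-h/\delta\ge1/(h+1)\ge2^{-h}$, we have $p\le1/2$. For a power of two $q\ge4$, put
\[
\theta=\lfloor qp\rfloor,\qquad \sigma=\frac{1-h/\delta}{(1-\theta/q)^h}=\frac{(\delta-h)q^h}{\delta(q-\theta)^h}.
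\]
Then $(1-2/q)^h\le\sigma\le1$. We will construct a \emph{correction system} of density $1-\sigma$. Its product with the system of Lemma~\ref{lem:RM} has density $h/\delta$, so Lemma~\ref{lem:code} applies. With the latter system as the first factor, we may take $Q=hq^h$ in Lemma~\ref{lem:product}. Factors of density zero are omitted throughout.

For the first bound, take $2n\le q<4n$. Vandermonde vectors give the required forms with $M=m$. Since $1-\sigma\le2h/q\le h/n$, case 2) of Lemma~\ref{lem:sparse} gives a correction system of size at most $h\delta q^h$. Therefore
\[
\ell\le hq^h\cdot q^{m+1}\cdot h\delta q^h\le h^2\delta(4n)^{d+3h+1}.
\]

For the second bound, take $4n/m\le q<8n/m$ and put $\Lambda=(8n/m)^m$. Each of $q^m$, $h\delta$ and $\sum_{t\le m}\binom{2n}{t}$ is at most $\Lambda$. Let $M$ be least with $q^M>q^{m-1}\Lambda$. We can then choose the forms greedily, each outside the span of any $m-1$ or fewer earlier ones. The system of Lemma~\ref{lem:RM} has size at most $q^{m+1}\Lambda\le\Lambda^3$.

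Let $K\ge0$ be largest with $a_K\ge\sigma$. Since $a_K\le(1-K/(2n))^h$, we have $K\le4n/q\le m$. Moreover,
\[
\frac{\sigma}{a_K}>\frac{a_{K+1}}{a_K}=1-\frac{h}{2n-K}\ge1-\frac hn .
\]
Lemma~\ref{lem:sparse} thus gives a system of density $1-a_K$ and size at most $\Lambda$. It also gives a system of density $1-\sigma/a_K$ and size at most $h\delta q^h\binom{2n-h}{K}\le\Lambda^3$. Their product is a correction system of size at most $\Lambda^8$. Altogether,
\[
\ell\le hq^h\cdot\Lambda^3\cdot\Lambda^8\le\Lambda^{13}.\qedhere
\]
\end{proof}

\section{Lower Bounds for Long Codes}\label{sec:lower}
In this section $\C$ is an arbitrary $(h,d)$ optimal-access code with $k\ge2h+1$ and $n\ge d+h+1$. We put $b=h/\delta$.

\subsection{An Exchange Inequality for Access Sets}
Let $\cS$ be a set of $d+h+1$ nodes, and let $P$ be the dual of the code obtained by restricting $\C$ to $\cS$. By the MDS property, a word of $P$ is determined by any $\delta+1$ of its nodes. For an $h$-set $\cF\subseteq\cS$, let $P_\cF$ consist of the words of $P$ that are supported on $A_{j\to\cF}$ at every node $j\in\cS\setminus\cF$.

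\begin{lemma}\label{lem:dual}
The projection of $P_\cF$ to each of the following sets of positions is bijective:
\begin{enumerate}
\item all positions of the nodes in $\cF$, together with the positions $A_{j\to\cF}$ of any one node $j\in\cS\setminus\cF$;
\item the positions $A_{j\to\cF}$ of any $\delta+1$ nodes $j\in\cS\setminus\cF$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\in\cS\setminus\cF$, the repair equations with helper set $\cS\setminus(\cF\cup\{j\})$ span a subspace $P_{\cF,j}\subseteq P_\cF$. This subspace vanishes at node $j$ and projects bijectively to the nodes of $\cF$. It therefore projects injectively to the accessed positions of any $\delta$ helpers. Since $h\ell=\delta\beta$, that projection is also bijective.

In particular, for $j'\ne j$, the space $P_{\cF,j'}$ projects onto the positions $A_{j\to\cF}$ of node $j$. Using $P_{\cF,j}$ as well, we see that the projection in 1) is surjective. The projection in 2) is injective. Both targets have dimension $(\delta+1)\beta$, so both projections are bijective.
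\end{proof}

Fix disjoint $h$-sets $\cF_1,\dots,\cF_N\subseteq[n-1]$. For $G\subseteq[N]$ and a node $j\notin\bigcup_{u\in G}\cF_u$, put
\[
\pi_j(G)=\frac1\ell\Big|\bigcap_{u\in G}A_{j\to\cF_u}\Big|,
\]
with $\pi_j(\emptyset)=1$. Write
\[
\pi=\pi_n,\qquad \epsilon_{uv}=b^2-\pi(\{u,v\})\quad(u\ne v),\qquad \epsilon_u(G)=\sum_{v\in G\setminus\{u\}}\epsilon_{uv}.
\]
The inequality $\epsilon_{uv}\ge0$ is due to~\cite{Balaji,WZH}, and it reappears in the proof below. The new point is that these pairwise quantities also control the higher intersections.

\begin{lemma}\label{lem:exchange}
We have $\epsilon_{uv}\ge0$ for all $u\ne v$. Let $H\subseteq[N]$ satisfy $(|H|+1)h\le d$, let $u,v\notin H$ be distinct, and put $G=H\cup\{u,v\}$. Then
\[
|\pi(H\cup\{u\})-\pi(H\cup\{v\})|\le2\delta\big(\epsilon_u(G)+\epsilon_v(G)\big).
\]
\end{lemma}
\begin{proof}
Suppose that $\cS\supseteq\cF_u\cup\cF_v$. By 2) of Lemma~\ref{lem:dual},
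\[
\dim(P_{\cF_u}\cap P_{\cF_v})=\ell\sum_{j\in J}\pi_j(\{u,v\})
\]
for every set $J$ of $\delta+1$ other nodes of $\cS$. Since $k\ge2h+1$, there are at least $\delta+2$ other nodes, so the summands are all equal. Varying $\cS$ shows that $\pi_j(\{u,v\})=b^2-\epsilon_{uv}$ for every $j\notin\cF_u\cup\cF_v$.

Identify $P_{\cF_u}$ with its image under a projection as in 1) of Lemma~\ref{lem:dual}, with $j\notin\cF_v$. Then $P_{\cF_u}\cap P_{\cF_v}$ lies in the coordinate subspace on the positions accessed for $\cF_v$. Its codimension in that subspace is
\[
\ell(hb+b^2-\epsilon_{uv})-\ell(\delta+1)(b^2-\epsilon_{uv})=\ell\delta\epsilon_{uv}.
\]
In particular, $\epsilon_{uv}\ge0$.

Now let $G'\ni u$ be any index set whose failure sets lie in $\cS$, and let $j$ be a further node of $\cS$. Intersect the above inclusions over all $v\in G'\setminus\{u\}$. Codimensions are subadditive, so
\begin{equation}\label{eq:star}
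0\le\sum_{i\in\cF_u}\pi_i(G'\setminus\{u\})+\pi_j(G')-\frac1\ell\dim\bigcap_{v\in G'}P_{\cF_v}\le\delta\,\epsilon_u(G').
\end{equation}
If $|G'|h\le d$, we can choose $\cS$ to contain any two further nodes $j,j'$. Comparing the two instances of~\eqref{eq:star} gives
\begin{equation}\label{eq:helper}
|\pi_j(G')-\pi_{j'}(G')|\le\delta\,\epsilon_u(G')\qquad\text{for every }u\in G'.
\end{equation}

Finally, $|G|h\le d+h$, so some $\cS$ contains node $n$ and the failure sets indexed by $G$. Apply~\eqref{eq:star} with $G'=G$ and $j=n$, once for $u$ and once for $v$. This gives
\[
\Big|\sum_{i\in\cF_u}\pi_i(H\cup\{v\})-\sum_{i\in\cF_v}\pi_i(H\cup\{u\})\Big|\le\delta\big(\epsilon_u(G)+\epsilon_v(G)\big).
\]
By~\eqref{eq:helper}, replacing every $\pi_i$ by $\pi$ changes the left side by at most $h\delta(\epsilon_u(G)+\epsilon_v(G))$. Dividing by $h$ completes the proof.
\end{proof}

\subsection{Rank Bounds}
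Let $x_u$ be the indicator of $A_{n\to\cF_u}$, regarded as a real random variable on $[\ell]$ with the uniform distribution. Then $\E\prod_{u\in G}x_u=\pi(G)$. We bound $\ell$ by the rank of a Gram matrix. The first proof uses the trace method for perturbed identity matrices~\cite{Alon}, and the second follows the pattern of Rao's bound for orthogonal arrays~\cite{Rao}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The functions $x_u-b$ are nonzero and lie in a real space of dimension $\ell-1$. Their pairwise inner products are $-\epsilon_{uv}\le0$. A family of nonzero vectors with nonpositive pairwise inner products has size at most twice the dimension~\cite{Rankin}. Hence $\ell>N/2$.

Now let $d\ge4h$. Implied constants below depend only on $h$ and $\delta$, and we may assume that $N$ is large. The variance of $\sum_ux_u$ is nonnegative, so $\sum_u\sum_{v\ne u}\epsilon_{uv}\le N$. Thus at least $N/2$ indices $u$ satisfy $\sum_{v\ne u}\epsilon_{uv}\le2$. Among them, choose greedily $N'=\lfloor N/8\rfloor$ disjoint pairs $\{u,v\}$ with $\epsilon_{uv}\le8/N\le1/N'$. This is possible because each chosen $u$ has at least $N/4$ available partners.

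Let $\zeta_a=x_u-x_v$ for the $a$th pair. For $a\ne a'$, let $\eta_{aa'}$ be $1/N'$ plus the sum of the four values of $\epsilon$ between pairs $a$ and $a'$. Then
\begin{equation}\label{eq:rows}
\sum_{a'\ne a}\eta_{aa'}\le5\qquad\text{for every }a.
\end{equation}
Let $\Gamma$ be the Gram matrix of the functions $\zeta_a\zeta_{a'}$, indexed by the $2$-subsets of $[N']$. Its rank is at most $\ell$. The variable $Z=\sum_a\zeta_a^2$ has mean at least $2b(1-b)N'$, so convexity gives
\[
\operatorname{tr}\Gamma=\E\binom Z2=\Omega(N^2).
\]

Consider an entry $\Gamma_{I,I'}$ with $I\ne I'$. Put $W=I\cup I'$, and let $a$ lie in exactly one of $I,I'$. Expand the three factors other than $\zeta_a$ into eight signed monomials, each of degree at most three. Lemma~\ref{lem:exchange} applies to each of them because $d\ge4h$. It gives
\begin{equation}\label{eq:entry}
|\Gamma_{I,I'}|\le80\delta\max_{a'\in W\setminus\{a\}}\eta_{aa'}.
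\end{equation}

If $|W|=3$, then $\Gamma_{I,I'}^2\le|\Gamma_{I,I'}|\le80\delta\sum_{e}\eta_e$, where $e$ runs over the $2$-subsets of $W$. By~\eqref{eq:rows}, these squares sum to $O(N^2)$.

If $|W|=4$, let $e_1,e_2$ be the $2$-subsets of $W$ with the largest and second largest values of $\eta$. Choosing $a\notin e_1$ in~\eqref{eq:entry} gives $\Gamma_{I,I'}^2=O(\eta_{e_1}\eta_{e_2})$. The cases with $e_1\cap e_2=\emptyset$ contribute $O((\sum_e\eta_e)^2)$ in total, where $e$ now runs over all $2$-subsets of $[N']$. The other cases contribute $O(N\sum_a(\sum_{a'\ne a}\eta_{aa'})^2)$. By~\eqref{eq:rows}, both quantities are $O(N^2)$.

The diagonal entries are at most $1$. Hence $\operatorname{tr}(\Gamma^2)=O(N^2)$, and the Cauchy--Schwarz inequality for the eigenvalues gives
\[
\ell\ge\operatorname{rank}\Gamma\ge\frac{(\operatorname{tr}\Gamma)^2}{\operatorname{tr}(\Gamma^2)}=\Omega(N^2).\qedhere
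\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rao}]
Put $t=\lfloor d/(2h)\rfloor$ and $N'=\lfloor N/2\rfloor$. All $\epsilon_{uv}$ vanish. By Lemma~\ref{lem:exchange}, $\pi(G)$ depends only on $|G|$ when $|G|\le2t$. So the expectation of any polynomial of degree at most $2t$ in the $x_u$ is invariant under permutations of the variables.

Let $\zeta_a=x_{2a-1}-x_{2a}$, and let $\zeta_I=\prod_{a\in I}\zeta_a$ for each $t$-set $I\subseteq[N']$. If $a\in I\setminus I'$, then exchanging $x_{2a-1}$ and $x_{2a}$ changes the sign of $\zeta_I\zeta_{I'}$. Hence the functions $\zeta_I$ are pairwise orthogonal. By the same invariance, they all have the same norm.

This norm is positive as soon as $2b(1-b)N'>t-1$. Indeed, the left side is the expected number of nonzero $\zeta_a$, so at some point of $[\ell]$ at least $t$ of them are nonzero. Therefore $\ell\ge\binom{N'}{t}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
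For fixed $k,d,h$ with $k\ge2h+1$, the earlier bounds placed $\ell^*$ between a constant and an exponential function of $n$. We have shown that
\[
\Omega(n)\le\ell^*\le O(n^{d+3h+1}),
\]
that the lower bound improves to $\Omega(n^2)$ when $d\ge4h$, and that $n^2$ is the exact order for $(k,d,h)=(3,4,1)$.

Three questions remain open. First, the exponent of $n$ is not determined in general. Theorem~\ref{thm:rao} shows that it grows with $d/h$ for pairwise independent codes, but we do not know this for arbitrary codes. Second, our repair matrices depend on the helper $j$, and we have not obtained polynomial sub-packetization with constant repair matrices. Third, our lower bounds do not cover repair matrices that depend on the whole helper set.

\end{document}
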